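\documentclass{amsart}
\usepackage{amssymb,amsmath,mathtools,enumitem,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\st}{\mathit{s.t.}}

\begin{document}

\title[The approximation threshold of CCO]{The approximation threshold of chance constrained optimization with polynomial perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how well chance constrained optimization with polynomial perturbation can be approximated in polynomial time. Assume the chance constraint has a fixed number of rows, each affine in the decision and of degree $d$ in independent log-concave variables, such as Gaussians. We seek a decision that is as cheap as the optimum at risk level $\epsilon$ and has risk at most $\epsilon'$. We identify a function $\Psi$ such that this task takes polynomial time if $\epsilon'>\Psi(\epsilon)$ and is NP-hard if $\epsilon'<\Psi(\epsilon)$. This holds for every $\epsilon$ other than one critical level $\epsilon_d=e^{-\Theta(d)}$. Below that level, the loss $\Psi(\epsilon)/\epsilon$ is at most $4e^{2d}$, whatever the dimensions and the number of rows, and it exceeds one when $d\ge2$. Above that level, no $\epsilon'<1$ can be guaranteed unless $\mathrm P=\mathrm{NP}$.
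\end{abstract}

\maketitle

\section{Introduction}

A decision that is made before the data are known can seldom be protected against every outcome. In chance constrained optimization (CCO), one asks instead that it fail with a small probability. The problem has the form
\begin{equation}\label{eq:cco}
\left\{\begin{array}{rl}
f^{\min}(\epsilon):=\inf\limits_{x\in X} & f(x)\\
\st & \pr\{h(x,\xi)\ge0\}\ge1-\epsilon,
\end{array}\right.
\end{equation}
where $X\subseteq\re^n$, $\xi$ is a random vector in $\re^r$, $h=(h_1,\ldots,h_m)$, and $\epsilon\in(0,1)$ is the risk level. The constraint is \emph{individual} if $m=1$ and \emph{joint} otherwise. Following Rao, Yang, Zhou and Zhong \cite{RYZZ}, we consider polynomial perturbations
\begin{equation}\label{eq:pert}
h_l(x,\xi)=(A_lx+b_l)^T[\xi]_d,\qquad l=1,\ldots,m,
\end{equation}
where $[\xi]_d$ lists the monomials of degree at most $d$. The \emph{risk} of a random vector $p$ is
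\[
V(p):=\pr\{p_l<0\text{ for some }l\},
\]
and we write $V(x)$ for $V(h(x,\xi))$.

For $d=m=1$ and $\epsilon\le1/2$, the chance constraint is convex when $\xi$ is Gaussian \cite{Kat} or symmetric and log-concave \cite{LLS}. Convexity fails already for Gaussian $\xi$ and $d=2$ \cite{LBV}. NP-hardness is known for finitely supported distributions \cite{LAN}. Safe convex approximations are developed in \cite{NS,CSW}, and less conservative variants in \cite{JX,CJ}. The scenario approach \cite{CC} loses a factor of order $n$ in the risk. Moment hierarchies \cite{JAL,Las} converge as their order grows. The limit $\epsilon\to0$ for a fixed instance is studied in \cite{DM,CDLS}. For the related task of robustly learning Gaussian polynomial threshold functions, error $O(\epsilon^{1-c})$ is obtained in \cite{DKKLZ} for every $c>0$, but the output there is not a single polynomial. The method of \cite{RYZZ} enforces the constraint on an ellipsoid whose size is tuned by bisection. That paper ends by asking about joint constraints and about the gap between the approximation and the original problem. None of these works determines how much an efficient method has to lose.

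In this paper, we determine that loss. For $\epsilon\le\epsilon'<1$, call $x\in X$ an \emph{$(\epsilon,\epsilon')$-solution} with tolerance $2^{-B}$ if
\[
V(x)\le\epsilon',\qquad f(x)\le f^{\min}(\epsilon)+2^{-B}.
\]
Throughout, $f$ is linear, $X$ is a polytope given by linear inequalities, and all data are rational. The coordinates of $\xi$ are independent, and their laws belong to a fixed nonempty finite set $\cM$. Each law in $\cM$ has a log-concave density, rational moments, and a distribution function that is computable in polynomial time. The standard Gaussian, uniform and exponential laws are examples. Affine changes of variables preserve \eqref{eq:pert}, so correlated Gaussian vectors are covered as well. The dimensions $n$ and $r$ are part of the input.

Call a pair $(\eta,\zeta)$ of finite random vectors \emph{admissible} if all its coordinates are independent, each $\eta_i$ has a law in $\cM\cup\{N(0,1)\}$, and each $\zeta_i$ has the law $N(0,1)$. Let $\E_\zeta$ denote expectation over $\zeta$ with $\eta$ fixed. Define
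\begin{equation}\label{eq:Psi}
\Psi(\epsilon):=\sup\big\{V(\E_\zeta p):\ (\eta,\zeta)\text{ admissible},\ p\in\re[\eta,\zeta]_d^m,\ V(p)\le\epsilon\big\}.
\end{equation}
Thus $\Psi(\epsilon)$ is the largest risk that can arise when some Gaussian variables are averaged out of a feasible constraint. It depends only on $d$, $m$ and $\cM$. We also need the \emph{critical level}
\begin{equation}\label{eq:crit}
\epsilon_d:=\inf\big\{\pr\{u\le\E u\}:\ u\in\re[\zeta]_d,\ \zeta\text{ standard Gaussian of any dimension}\big\}.
\end{equation}

\subsection*{Contribution}
We show that the averaging in \eqref{eq:Psi} is the only obstacle to solving \eqref{eq:cco} efficiently. A polytope can hide the directions of $\zeta$ from an algorithm, and everything else can be found by a search of bounded depth. Our results are as follows.
\begin{itemize}
\item Fix $d,m,\cM$ and $\epsilon\ne\epsilon_d$. Then $(\epsilon,\epsilon')$-solutions can be computed in deterministic polynomial time if $\epsilon'>\Psi(\epsilon)$, and computing them is NP-hard if $\epsilon'<\Psi(\epsilon)$ (Theorem~\ref{thm:main}).
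\item We have $\Psi(\epsilon)\le\epsilon/\epsilon_d\le4e^{2d}\epsilon$, for individual and joint constraints alike. If $d\ge2$, then $\Psi(\epsilon)>\epsilon$, so there is no approximation scheme unless $\mathrm P=\mathrm{NP}$, even for one Gaussian quadratic constraint. For $\epsilon>\epsilon_d$ we have $\Psi(\epsilon)=1$ (Theorem~\ref{thm:size}).
\item The algorithm rests on a structure theorem. Any given Gaussian polynomial can be brought within $\tau$ of a polynomial in $\mathrm{poly}(1/\tau)$ variables by a linear isometry that nearly preserves the law of \emph{every} polynomial of degree at most $d$ (Theorem~\ref{thm:gauss}).
\end{itemize}

Several ideas come from earlier work. Decompositions of a Gaussian polynomial into nearly Gaussian pieces are due to Kane \cite{Kane} and to De and Servedio \cite{DS}; the bounds in \cite{DS} are of Ackermann type. Limit versions appear in \cite{HMP,Jones}. The random substitution of \cite{GKR} also reduces the dimension, but it treats each fixed polynomial with high probability and is not an isometry. Our quantity $\rho(q)$ is the eigenregularity of \cite{DS} up to normalization. Lemma~\ref{lem:find} is a quantitative variant of the directional influence argument of Herry, Malicet and Poly \cite{HMP}. The depth of our search is bounded by an energy increment, as in \cite{FK}. The hardness proof starts from the hardness of norm maximization over polytopes \cite{BR,Bri}. Turning every obstacle for an algorithm into a reduction follows the pattern of \cite{Rag}.

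Section~\ref{sc:pre} collects the facts that we use. Section~\ref{sc:red} proves the structure theorem. Section~\ref{sc:alg} gives the algorithm, and Section~\ref{sc:hard} gives the matching hardness result. Section~\ref{sc:size} estimates $\Psi$ and states the main theorem. Examples are in Section~\ref{sc:ex}, and open questions in Section~\ref{sc:con}.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $\re[\xi]_d$ for the real polynomials of degree at most $d$ in $\xi$, and $\re[\xi]_d^m$ for $m$-tuples of them. Tuples carry the inner product $\langle p,u\rangle=\E[p^Tu]$ and its norm $\|\cdot\|$. The Euclidean norm of a vector or tensor is $|\cdot|$. Linear maps act on tuples entrywise, and a scalar added to a tuple is added to each entry. An isometry need not be onto. We put $[k]=\{1,\ldots,k\}$. The letter $C$ denotes positive constants that depend only on $d$ and $\cM$, and may change from line to line. The bit size of an instance is $L$.

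\subsection{Polynomials of log-concave variables}
Let $\xi$ have independent coordinates with laws in $\cM\cup\{N(0,1)\}$. By Carbery and Wright \cite{CW}, every nonzero $u\in\re[\xi]_d$ satisfies
\begin{equation}\label{eq:CW}
\pr\{|u|\le s\|u\|\}\le Cs^{1/d}\qquad(s>0),
\end{equation}
and every $v\in\re[\xi]_{2d}$ satisfies $\|v\|\le C\,\E|v|$. Taking $v=|p|^2$ gives
\begin{equation}\label{eq:mom}
\E|p|^4\le C\|p\|^4
\end{equation}
for tuples $p$ of degree at most $d$ and of any length. Log-concave laws on $\re$ satisfy a Poincar\'e inequality \cite{Bob}, and this property tensorizes. So for bounded locally Lipschitz $F$,
\begin{equation}\label{eq:poin}
\operatorname{Var}F(\xi)\le C\,\E|\nabla F(\xi)|^2 .
\end{equation}

Let $e_{i,0}=1,e_{i,1},\ldots$ be the orthonormal polynomials of $\xi_i$. The products $e_\beta=\prod_ie_{i,\beta_i}(\xi_i)$ with $|\beta|:=\sum_i\beta_i\le d$ form an orthonormal basis of $\re[\xi]_d$. For $p=\sum_\beta p_\beta e_\beta$, the \emph{influence} of $i$ is $\Inf_i(p)=\sum_{\beta_i>0}|p_\beta|^2$. We have $\sum_i\Inf_i(p)\le d\|p\|^2$. Differentiation is bounded on univariate polynomials of degree at most $d$, so $\|\partial_ip\|^2\le C\Inf_i(p)$. Hence
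\begin{equation}\label{eq:grad}
\|\nabla p\|\le C\|p\|.
\end{equation}

\subsection{Hermite expansions}
The following facts can be found in \cite{Jan,NP}. Let $g$ be a standard Gaussian vector. The monic Hermite polynomials satisfy $H_i'=iH_{i-1}$, $zH_i=H_{i+1}+iH_{i-1}$ and $\|H_i\|^2=i!$. Let $\cH_k$ be the span of the products $H_\beta(g)=\prod_iH_{\beta_i}(g_i)$ with $|\beta|=k$, and let $\Pi_k$ be the orthogonal projection onto it. We set $\cH_k=\{0\}$ for $k<0$. These spaces are mutually orthogonal and rotation invariant.

The operator $\mathcal N=g^T\nabla-\Delta$ acts on $\cH_k$ as multiplication by $k$, and $\E[\nabla u^T\nabla F]=\E[(\mathcal Nu)F]$. In particular, the \emph{energy} of a tuple $p$ is
\[
\cE(p):=\|\nabla p\|^2=\sum_kk\|\Pi_kp\|^2 .
\]

The elements of $\cH_k$ are the multiple integrals $I_k(T)$ of symmetric $k$-tensors $T$, and $\|I_k(T)\|^2=k!|T|^2$. A tensor that is not symmetric is first symmetrized, which does not increase its norm. With $\otimes_s$ denoting the contraction of $s$ indices, the product formula reads
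\begin{equation}\label{eq:prod}
I_j(S)I_k(T)=\sum_{s=0}^{\min(j,k)}s!\binom js\binom ks I_{j+k-2s}(S\otimes_sT).
\end{equation}
For $u\in\cH_j$ and $v\in\cH_k$, the \emph{Wick product} is $u\diamond v=\Pi_{j+k}(uv)$. It satisfies $H_\beta\diamond H_{\beta'}=H_{\beta+\beta'}$, so it is commutative and associative. Also $\|u\diamond v\|\le C\|u\|\|v\|$ for $j,k\le d$. The adjoint of $v\mapsto(e^Tg)\diamond v$ is the directional derivative $\partial_e$.

\section{Reduction to few random variables}\label{sc:red}

\subsection{Gaussian variables}
Let $q\in\cH_j$ have norm one, where $2\le j\le d$. Define
\[
\rho(q):=\max\{\langle q,u\diamond v\rangle:\ 0<i<j,\ u\in\cH_i,\ v\in\cH_{j-i},\ \|u\|,\|v\|\le1\}.
\]
Let $a_q$ be the adjoint of $v\mapsto q\diamond v$. That is, $a_qu=\Pi_{k-j}(qu)$ for $u\in\cH_k$. When $\rho(q)$ is small, $q$ behaves like a Gaussian coordinate and $a_q$ like the derivative in that coordinate.

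\begin{lemma}\label{lem:calc}
For $u\in\cH_k$ with $k\le d$,
\[
\|qu-q\diamond u-a_qu\|+\big\|\tfrac1j\nabla q^T\nabla u-a_qu\big\|\le C\rho(q)\|u\|.
\]
\end{lemma}
\begin{proof}
Write $q=I_j(S)$ and $u=I_k(T)$, and let $0<s<j$. For unit tensors $T',T''$ of orders $j-s$ and $s$,
\[
j!\,\langle S,T'\otimes T''\rangle=\langle q,I_{j-s}(T')\diamond I_s(T'')\rangle\le\rho(q)\sqrt{(j-s)!\,s!}.
\]
So $S$, as a map from $s$-tensors to $(j-s)$-tensors, has operator norm at most $\rho(q)$. Hence $|S\otimes_sT|\le\rho(q)|T|$. By \eqref{eq:prod},
\[
qu=q\diamond u+a_qu+w,\qquad \|w\|\le C\rho(q)\|u\|,
\]
where $w$ collects the terms with $0<s<j$. Next, $2\nabla q^T\nabla u=(j+k-\mathcal N)(qu)$. The operator $j+k-\mathcal N$ annihilates $q\diamond u$, multiplies $a_qu$ by $2j$, and is bounded in degrees at most $2d$. This gives the second estimate.
\end{proof}

The next lemma rotates $q$ partway into a new coordinate. This lowers the energy, because the new coordinate has degree one.

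\begin{lemma}\label{lem:rot}
Let $z$ be a standard Gaussian variable independent of $g$. There is a linear isometry $U:\re[g]_d\to\re[g,z]_d$ that does not raise degrees and has the following properties, for every tuple $u$ of any length.
\begin{enumerate}[label=(\roman*)]
\item $|\E\phi(Uu)-\E\phi(u)|\le C\rho(q)\|u\|$ for every $C^1$ function $\phi$ with $|\nabla\phi|\le1$.
\item $\cE(Uu)\le\cE(u)-\|a_qu\|^2/C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Here $\cH_k$ refers to the variables $g$ only. Put
\[
W_k=\bigoplus_{i\ge0}H_i(z)\cH_{k-ij},\qquad W=W_0\oplus\cdots\oplus W_d .
\]
These sums are orthogonal, and $\cH_k\subseteq W_k\subseteq\re[g,z]_k$. Define $D$ on $W$ by
\[
D\big(H_i(z)v\big)=H_{i+1}(z)\,a_qv-iH_{i-1}(z)\,(q\diamond v).
\]
It maps each $W_k$ to itself. It is skew-symmetric, because $\|H_i\|^2=i!$ and $a_q$ is adjoint to $q\diamond{}$. Its norm is at most a constant $C_0\ge1$. Let $U$ be the restriction of $e^{D/C_0}$ to $\re[g]_d$. This is an isometry that does not raise degrees.

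(i) Consider the first order differential operator
\[
\widetilde D=\tfrac zj\,\nabla q^T\nabla_g-q\,\partial_z .
\]
Let $F$ be a $C^1$ function whose gradient has polynomial growth. Integration by parts in $g$ and in $z$ gives
\[
\E\widetilde DF=\E[zqF]-\E[qzF]=0.
\]
Moreover,
\[
\widetilde D\big(H_i(z)v\big)=\big(H_{i+1}(z)+iH_{i-1}(z)\big)\tfrac1j\nabla q^T\nabla v-iH_{i-1}(z)\,qv .
\]
By Lemma~\ref{lem:calc}, it follows that $\|(D-\widetilde D)w\|\le C\rho(q)\|w\|$ for all $w\in W$. Let $u_s=e^{sD}u$. The chain rule gives $\E[\nabla\phi(u_s)^T\widetilde Du_s]=\E\widetilde D[\phi(u_s)]=0$. Therefore
\[
\Big|\frac{\mathrm d}{\mathrm ds}\E\phi(u_s)\Big|=\big|\E[\nabla\phi(u_s)^T(D-\widetilde D)u_s]\big|\le C\rho(q)\|u\| .
\]
Integrating over $0\le s\le1/C_0$ proves (i).

(ii) The component of $Uu$ in $W_k$ has norm $\|\Pi_ku\|$. The summand $H_i(z)\cH_{k-ij}$ has Hermite degree $k-i(j-1)$, which is at most $k-1$ when $i\ge1$. Hence
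\[
\cE(Uu)\le\cE(u)-\|Uu-\E_zUu\|^2 .
\]
Since $u$ does not involve $z$, we have $Du=z\,a_qu$. By Taylor's formula,
\[
\big\|Uu-u-C_0^{-1}z\,a_qu\big\|\le\frac{\|D^2u\|}{2C_0^2}\le\frac{\|a_qu\|}{2C_0}.
\]
Applying the projection $\mathrm{Id}-\E_z$ yields $\|Uu-\E_zUu\|\ge\|a_qu\|/(2C_0)$.
\end{proof}

We want a rotation whose error in (i) is much smaller than its gain in (ii). One exists unless the tuple already depends on few variables. For $\tau\in(0,1)$, set $\tau_j=\tau^{4^{d-j}}$. Thus $\tau_{j-1}=\tau_j^4$ and $\tau_d=\tau$.

\begin{lemma}\label{lem:find}
Let $p\in\re[g]_d^M$ with $\|p\|\le1$. At least one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item In suitable orthonormal coordinates $g=(\eta,\zeta)$, we have $\dim\eta\le d/\tau_1^2$ and $\|p-\E_\zeta p\|\le\tau\sqrt{Md}$.
\item There is a unit $q\in\cH_j$, $2\le j\le d$, with $\|a_qp\|\ge\tau_1$ and $\rho(q)\le C\tau\|a_qp\|^2$.
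\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $\sum_l\E[\nabla p_l\nabla p_l^T]$ has trace $\cE(p)\le d$. Choose coordinates that diagonalize it. Let $\eta$ consist of the coordinates with eigenvalue greater than $\tau_1^2$, and let $\zeta$ consist of the others. Then $\dim\eta\le d/\tau_1^2$.

Let $Q=\mathrm{Id}-\E_\zeta$. The map $\E_\zeta$ fixes the $H_\beta$ that involve only $\eta$ and annihilates the others. So it is multiplicative for $\diamond$, and
\begin{equation}\label{eq:Q}
Q(u'\diamond u'')=Qu'\diamond u''+Qu''\diamond\E_\zeta u' .
\end{equation}
For $j\in[d]$, define
\[
\sigma_j=\max\{\langle p_l,Qu\diamond v\rangle:\ l\in[M],\ u\in\cH_j,\ v\in\cH_k,\ k\le d-j,\ \|u\|,\|v\|\le1\}.
\]
For $j=1$ we have $Qu=e^T\zeta$ with $|e|\le1$, and $\langle p_l,Qu\diamond v\rangle=\langle\partial_ep_l,v\rangle$. So $\sigma_1\le\tau_1$. Taking $v=1$ shows that $\|Q\Pi_jp_l\|\le\sigma_j$. Thus (a) holds if $\sigma_j\le\tau_j$ for all $j$.

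Otherwise, let $j\ge2$ be the least index with $\sigma_j>\tau_j$, and let $l,v$ attain $\sigma_j$. There is a unit $q\in\cH_j$ with $Qq=q$ such that
\[
\langle p_l,Qu\diamond v\rangle=\sigma_j\langle q,u\rangle\qquad\text{for all }u\in\cH_j .
\]
Taking $u=q$ gives $\|a_qp\|\ge\langle a_qp_l,v\rangle=\sigma_j>\tau_j$. Let $u'\in\cH_i$ and $u''\in\cH_{j-i}$ have norm at most one, where $0<i<j$. By \eqref{eq:Q} and the minimality of $j$,
\begin{align*}
\sigma_j\langle q,u'\diamond u''\rangle
&=\langle p_l,Qu'\diamond(u''\diamond v)\rangle+\langle p_l,Qu''\diamond(\E_\zeta u'\diamond v)\rangle\\
&\le C(\sigma_i+\sigma_{j-i})\le C\tau_j^4 .
\end{align*}
Hence $\rho(q)\le C\tau_j^3\le C\tau\|a_qp\|^2$, and (b) holds.
\end{proof}

\begin{theorem}\label{thm:gauss}
Let $p\in\re[g]_d^M$ with $\|p\|\le1$, and let $\tau\in(0,1)$. There are a standard Gaussian vector $(\eta,\zeta)$ with $\dim\eta\le d/\tau_1^2$ and a linear isometry $R:\re[g]_d\to\re[\eta,\zeta]_d$ that does not raise degrees, such that
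\[
\|Rp-\E_\zeta Rp\|\le\tau\sqrt{Md},\qquad|\E\phi(Ru)-\E\phi(u)|\le C\tau\|u\|
\]
for every tuple $u$ of degree at most $d$ and every $C^1$ function $\phi$ with $|\nabla\phi|\le1$.
\end{theorem}
\begin{proof}
Start with $p^{(0)}=p$. If Lemma~\ref{lem:find}(a) holds for $p^{(i)}$, stop. Otherwise take $q_i$ from (b), take the corresponding $U_i$ from Lemma~\ref{lem:rot}, and put $p^{(i+1)}=U_ip^{(i)}$. The energy starts at most $d$ and stays nonnegative. So
\[
\sum_i\|a_{q_i}p^{(i)}\|^2\le C .
\]
By (b), there are at most $C/\tau_1^2$ steps, and $\sum_i\rho(q_i)\le C\tau$. Let $R$ be the composition of the $U_i$, followed by the change of coordinates in (a). The first estimate is (a). The second follows by summing Lemma~\ref{lem:rot}(i) over the steps.
\end{proof}

\subsection{Non-Gaussian variables}
We return to the vector $\xi$ of \eqref{eq:cco}. Let $J_{\rm ng}$ be the set of indices $i$ for which $\xi_i$ is not standard Gaussian. Given $\delta\in(0,1)$, put
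\[
J(u):=\{i\in J_{\rm ng}:\Inf_i(u)>\delta^2\}.
\]
If $\|u\|\le1$, then $J(u)$ has at most $d/\delta^2$ elements.

\begin{theorem}\label{thm:red}
Let $p\in\re[\xi]_d^m$ with $\|p\|\le1$, and let $J\subseteq J_{\rm ng}$ have at most $2d/\delta^2$ elements. There are an admissible pair $(\eta,\zeta)$ with $\dim\eta\le(2m/\delta)^C$ and a linear isometry $R:\re[\xi]_d\to\re[\eta,\zeta]_d$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\|Rp-\E_\zeta Rp\|\le\delta$.
\item Let $u\in\re[\xi]_d^m$ satisfy $\|u\|\le1$ and $J(u)\subseteq J$. If the first and third derivatives of $\phi\in C^3(\re^m)$ have operator norm at most $K$, then
\[
|\E\phi(Ru)-\E\phi(u)|\le CK\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with the replacement argument behind the invariance principle \cite{MOO}. Expand $u$ in the basis $e_\beta$. For each $i\in J_{\rm ng}\setminus J$, replace the vector $(e_{i,1}(\xi_i),\ldots,e_{i,d}(\xi_i))$ by $d$ new independent standard Gaussian variables. This defines an isometry $G$ that does not raise degrees.

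Make these replacements one index at a time. Just before and just after index $i$ is treated, the tuple has the form $a+by$. Here $y$ is the old or the new vector, and $(a,b)$ is independent of $y$. In both cases $y$ has mean zero and identity covariance, and $\|by\|^2=\Inf_i(u)$. So the second order Taylor expansions of $\phi$ at $a$ have equal expectations. By \eqref{eq:mom}, the remainders contribute at most $CK\Inf_i(u)^{3/2}\le CK\delta\Inf_i(u)$. Summing over $i$ gives
\[
|\E\phi(Gu)-\E\phi(u)|\le CK\delta .
\]

Let $g$ collect the old and new standard Gaussian variables. Write $Gu=\sum_\beta e_\beta(\xi_J)u_\beta(g)$, where $\deg u_\beta\le d-|\beta|$. The tuple $(p_\beta)_\beta$ has norm at most one and $M=m\binom{|J|+d}d$ entries. Apply Theorem~\ref{thm:gauss} to it with $\tau=\delta/\sqrt{Md}$, and call the resulting isometry $R_0$. Put
\[
Ru=\sum_\beta e_\beta(\xi_J)\,R_0u_\beta,
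\]
and append $\xi_J$ to $\eta$. Then $R$ is an isometry into $\re[\eta,\zeta]_d$, and (i) holds. Conditioning on $\xi_J$ and applying Theorem~\ref{thm:gauss} gives $|\E\phi(Ru)-\E\phi(Gu)|\le CK\tau$. This proves (ii).
\end{proof}

\begin{remark}\label{rem:comp}
The construction is algorithmic. Each step computes an eigendecomposition, top singular vectors, and the exponential of a matrix of bounded norm. Exact arithmetic is not needed. In Lemma~\ref{lem:find}, it suffices to have $\sigma_1\le2\tau_1$, to compare $\sigma_j$ with $\tau_j$ within a factor two, and to choose $l,v$ attaining $\sigma_j$ within a factor two. This changes only constants, which we offset by decreasing $\tau$. The same is true of perturbations of $p$ and $q$ of size $(\tau/2)^C$, and rounding errors merely add up under isometries. So the matrix of a valid $R$ can be computed to $b$ bits in time polynomial in $b$, $m/\delta$ and the bit size of $p$.
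\end{remark}

\section{An approximation algorithm for CCO}\label{sc:alg}

In this section we look for a point of $X$ with small risk. The objective is handled by bisection in Theorem~\ref{thm:main}. Fix a rational accuracy $\alpha\in(0,1)$.

\subsection{A branching algorithm}
The risk does not change when the rows of $h$ are rescaled. We first show that few scales need to be tried. For $\lambda\in\re_+^m$, let $X_\lambda$ be the set of $x\in X$ such that $h_l(x,\cdot)=0$ whenever $\lambda_l=0$. For $x\in X_\lambda$, define $p^x\in\re[\xi]_d^m$ by
\[
p^x_l=\begin{cases}\lambda_lh_l(x,\cdot)&\text{if }\lambda_l>0,\\ 1/m&\text{if }\lambda_l=0.\end{cases}
\]
Then $p^x$ is affine in $x$, and $V(p^x)=V(x)$.

\begin{lemma}\label{lem:scale}
There is an integer $L'$, polynomial in $L$ and $\log(2m/\alpha)$, with the following property. Let $\Lambda=(\{0\}\cup\{2^i:i\in\mathbb Z,\ |i|\le L'\})^m$. For every $x^0\in X$, there are $\lambda\in\Lambda$ and $x^*\in X_\lambda$ such that
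\[
V(x^*)\le V(x^0)+\frac\alpha4,\qquad\frac1{2m}\le\|p_l^{x^*}\|\le\frac1m\quad(l\in[m]).
\]
\end{lemma}
\begin{proof}
Let $I$ be the set of $l$ with $h_l(x^0,\cdot)\ne0$. For $l\in I$, put $u_l=h_l(x^0,\cdot)/\|h_l(x^0,\cdot)\|$. Let $\omega=(\alpha/Cm)^{2d}$ with $C$ large. Choose a rational $\nu>0$ of polynomial bit size such that every polynomial with coefficients in $[-2\nu,2\nu]$ has norm at most $\omega$. Round the coefficients of $u_l$ to multiples of $\nu$, and call the result $\tilde u_l$. It has polynomial bit size, since the Gram matrix of $[\xi]_d$ is positive definite and has polynomial bit size.

Maximize $s\le1$ over $x\in X$ and numbers $s_l\ge s$ $(l\in I)$, subject to two conditions. For $l\notin I$, require $h_l(x,\cdot)=0$. For $l\in I$, require the coefficients of $h_l(x,\cdot)-s_l\tilde u_l$ to lie in $[-\nu s_l,\nu s_l]$. This is a linear program of polynomial bit size. The point $x^0$ shows that its value is positive. So its value is at least $2^{-L''}$ for a polynomially bounded $L''$.

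At an optimal solution $x^*$, we have $\|h_l(x^*,\cdot)/s_l-u_l\|\le\omega$ for $l\in I$. By \eqref{eq:CW} and Chebyshev's inequality, $h_l(x^*,\xi)$ and $u_l$ differ in sign with probability at most $C\omega^{1/(2d)}+\omega\le\alpha/(4m)$. Finally, $\|h_l(x^*,\cdot)\|\ge s/2$, and these norms are at most exponential in a polynomial of $L$ because $X$ is a polytope. So suitable powers of two $\lambda_l$ exist for $l\in I$. Take $\lambda_l=0$ for $l\notin I$.
\end{proof}

We now choose the parameters. By \eqref{eq:CW}, there is a rational $t\in(0,1)$ such that
\begin{equation}\label{eq:t}
\pr\{|u|\le2t\}\le\frac\alpha{2m}\qquad\text{for all }u\in\re[\xi]_d\text{ with }\|u\|\ge\frac1{2m}.
\end{equation}
Fix a piecewise polynomial $C^3$ function $\chi:\re\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\phi(y)=1-\prod_l\chi(y_l/t)$. For every random vector $p$,
\begin{equation}\label{eq:phi}
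V(p)\le\E\phi(p)\le V(p-t).
\end{equation}
The first and third derivatives of $\phi$ are bounded by $K=C(m/t)^3$. Choose a rational $\delta$ such that $K\delta$ and the error in Theorem~\ref{thm:red}(ii) are both at most $\alpha/8$. Let $N$ be an integer bound for $\dim\re[\eta]_d^m$ in that theorem, and put $\kappa=\delta/N$. All of $1/t$, $1/\delta$, $N$ and $1/\kappa$ can be taken at most $(2m/\alpha)^C$.

\begin{algorithm}\label{alg}
For every $\lambda\in\Lambda$ and every $J_0\subseteq J_{\rm ng}$ with $|J_0|\le d/\delta^2$, process the polytope $Y=X_\lambda$ as follows.
\begin{itemize}[leftmargin=5em]
\item[\textbf{Step 1:}] If $Y$ is empty, discard it. Otherwise find a minimizer $\bar x$ of $\|p^x\|^2$ over $Y$, and put $\bar p=p^{\bar x}$. If $\|\bar p\|>1$, discard $Y$.
\item[\textbf{Step 2:}] Apply Theorem~\ref{thm:red} to $\bar p$ with $J=J_0\cup J(\bar p)$. Record $\bar x$ together with a rational number $v$ such that
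\[
\alpha/4\le v-\E\phi(\E_\zeta R\bar p)\le\alpha/2 .
\]
\item[\textbf{Step 3:}] Let $(\psi_i)$ be an orthonormal basis of $\re[\eta]_d^m$, and let $R^*$ be the adjoint of $R$. For each $i$, compute a tuple $w_i$ with rational coefficients and $\|w_i-R^*\psi_i\|\le\kappa/2$. Let $c_i$ be a multiple of $\kappa$ nearest to $\langle\bar p,w_i\rangle$.
\item[\textbf{Step 4:}] For each $i$ and each sign, process the \emph{child}
\[
\{x\in Y:\ \pm(\langle p^x,w_i\rangle-c_i)\ge2\kappa\}
\]
in the same way, starting from Step 1.
\end{itemize}
At the end, output a recorded pair $(\hat x,\hat v)$ with the smallest $v$.
\end{algorithm}

Each subproblem is a convex quadratic program, and each branch adds one linear constraint on the moments of $h(x,\xi)$. The algorithm uses neither $\epsilon$ nor $\Psi$.

\subsection{Approximation properties}
\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} runs in time $L^{Cm}(|J_{\rm ng}|+2)^{(2m/\alpha)^C}$. Its output satisfies $\hat x\in X$ and $V(\hat x)\le\hat v$. If some $x^0\in X$ has $V(x^0)\le\epsilon$, then
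\[
\hat v\le\Psi(\epsilon+\alpha)+\alpha .
\]
\end{theorem}
\begin{proof}
We first bound the running time. Let $x$ lie in the $i$th child of $Y$, with either sign. Then $|\langle p^x-\bar p,w_i\rangle|\ge3\kappa/2$ and $\|w_i\|\le3/2$, so $\|p^x-\bar p\|\ge\kappa$. Since $\bar p$ is the point of least norm in the convex set $\{p^y:y\in Y\}$,
\[
\|p^x\|^2\ge\|\bar p\|^2+\|p^x-\bar p\|^2\ge\|\bar p\|^2+\kappa^2 .
\]
Hence the recursion has depth at most $\kappa^{-2}+1$, and each polytope has at most $2N$ children. The added constraints are rounded, so their bit size does not grow with the depth. Step 1 takes polynomial time \cite{KTK}, and so does the computation of $R$, by Remark~\ref{rem:comp}. The number $v$ requires the integral of a Lipschitz function of a tuple of norm at most one in $(2m/\alpha)^C$ variables. A grid with $2^{(2m/\alpha)^C}$ points gives the required accuracy. Multiplying by the number of pairs $(\lambda,J_0)$ gives the stated time.

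Consider any recorded pair $(\bar x,v)$. By \eqref{eq:phi} and both parts of Theorem~\ref{thm:red},
\[
V(\bar x)\le\E\phi(\bar p)\le\E\phi(R\bar p)+\frac\alpha8\le\E\phi(\E_\zeta R\bar p)+\frac\alpha4\le v .
\]

It remains to find a recorded pair with small $v$. Take $\lambda$ and $x^*$ from Lemma~\ref{lem:scale}, put $p^*=p^{x^*}$, and consider the run with this $\lambda$ and $J_0=J(p^*)$. Since $\|p^*\|\le1$, a polytope containing $x^*$ is never discarded. As the depth is finite, some processed $Y$ contains $x^*$ while none of its children does. At this $Y$, for every $i$,
\[
|\langle R(p^*-\bar p),\psi_i\rangle|\le|\langle p^*-\bar p,w_i\rangle|+\kappa\le4\kappa .
\]
The map $\E_\zeta$ is the orthogonal projection of $\re[\eta,\zeta]_d^m$ onto $\re[\eta]_d^m$. So $\|\E_\zeta Rp^*-\E_\zeta R\bar p\|\le4\kappa\sqrt N\le4\delta$. By \eqref{eq:phi},
\begin{equation}\label{eq:v}
v\le\E\phi(\E_\zeta Rp^*)+4K\delta+\frac\alpha2\le V\big(\E_\zeta(Rp^*-t)\big)+\alpha .
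\end{equation}
The map $R$ was built from $\bar p$, but Theorem~\ref{thm:red}(ii) applies to $p^*$ too, because $J(p^*)\subseteq J$. Together with \eqref{eq:phi} and \eqref{eq:t}, it gives
\begin{align*}
V(Rp^*-t)&\le\E\phi(Rp^*-t)\le\E\phi(p^*-t)+\frac\alpha8\\
&\le V(p^*-2t)+\frac\alpha8\le V(x^*)+\frac\alpha2+\frac\alpha8\le\epsilon+\alpha .
\end{align*}
So $Rp^*-t$ is one of the tuples in the definition of $\Psi(\epsilon+\alpha)$. Now \eqref{eq:v} gives $v\le\Psi(\epsilon+\alpha)+\alpha$.
\end{proof}

For an individual Gaussian constraint, the time is $2^{(2/\alpha)^C}L^C$. In that case the exponent of $L$ does not depend on the accuracy.

\section{Hardness of CCO}\label{sc:hard}

We turn every tuple in \eqref{eq:Psi} into a reduction. Consider Boolean formulas in conjunctive normal form with exactly three literals per clause. Call such a formula \emph{$\theta$-unsatisfiable} if every assignment falsifies at least a fraction $\theta$ of its clauses. By the PCP theorem \cite{ALMSS,Has}, there is a $\theta>0$ for which it is NP-hard to distinguish satisfiable formulas from $\theta$-unsatisfiable ones.

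The next lemma is a form of the known hardness of norm maximization \cite{BR,Bri}. We include a proof because we need the tensor structure.

\begin{lemma}\label{lem:Z}
To a formula with $s$ literal occurrences one can associate nonempty rational polytopes $Z_k\subseteq\re^{[2s]^k}$, $k\ge1$, constructible in polynomial time for each fixed $k$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If the formula is satisfiable, there is $z\in\{0,1\}^{2s}$ with exactly $s$ ones such that $z^{\otimes k}\in Z_k$ for all $k$.
\item If it is $\theta$-unsatisfiable, then $|T|^2\le(1-\theta/7)^ks^k$ for all $T\in Z_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give each literal a value in $[0,1]$, so that complementary literals have values summing to one and the values in each clause sum to at least one. List the pair $(y,1-y)$ for each occurrence of a literal with value $y$. These vectors form a polytope $Z_1\subseteq[0,1]^{2s}$ with an explicit linear description. It contains the vector with all entries $1/2$, and its points have coordinate sum $s$. A satisfying assignment gives a $0/1$ point $z\in Z_1$.

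In case (ii), round the values of the variables at $1/2$. At least $\theta s/3$ clauses are falsified. In each of them all three values are at most $1/2$, so one of them lies in $[1/3,1/2]$. For that value, $y^2+(1-y)^2\le5/9$. Thus every $z\in Z_1$ satisfies
\[
|z|^2\le s-4\theta s/27\le(1-\theta/7)s .
\]

Define
\[
Z_{k+1}=\{(z_iT^{(i)})_{i\in[2s]}:\ z\in Z_1,\ T^{(i)}\in Z_k\}.
\]
By induction, the points of $Z_k$ have coordinate sum $s^k$, and (i) and (ii) hold. Suppose $Z_k=\{T:FT\le b\}$. Given an array with blocks $S^{(i)}$, let $z_i$ be $s^{-k}$ times the coordinate sum of $S^{(i)}$. The array lies in $Z_{k+1}$ if and only if $z\in Z_1$ and $FS^{(i)}\le z_ib$ for all $i$. Indeed, when $z_i=0$, these inequalities force $S^{(i)}=0$, since $Z_k$ is nonempty and bounded. This is a linear description of polynomial size.
\end{proof}

\begin{lemma}\label{lem:strict}
Let $\epsilon\in(0,1)$ and $\epsilon'<\Psi(\epsilon)$. There are an admissible pair and a tuple $p\in\re[\eta,\zeta]_d^m$ such that
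\begin{equation}\label{eq:strict}
\pr\{\min_lp_l\le0\}<\epsilon,\qquad V(\E_\zeta p)>\epsilon' .
\end{equation}
\end{lemma}
\begin{proof}
Take $p$ with $V(p)\le\epsilon$ and $V(\E_\zeta p)>\epsilon'$. For small $s>0$, we still have $V(\E_\zeta p+s)>\epsilon'$. Let $F=\min_lp_l$, and suppose $\pr\{F\le-s\}\ge\epsilon$. Then $\{F\le-s\}$ and $\{F\ge0\}$ have positive probability, while $\{-s<F<0\}$ has probability zero. This is impossible, because $F$ is continuous and $(\eta,\zeta)$ has a positive density on an open convex set of full measure. So $p+s$ satisfies \eqref{eq:strict}.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $d,m,\cM$ and $0<\epsilon\le\epsilon'<\Psi(\epsilon)$. It is NP-hard to distinguish instances in which $V(x)\le\epsilon$ for some $x\in X$ from instances in which $V(x)>\epsilon'$ for all $x\in X$.
\end{theorem}
\begin{proof}
Take $p$ from Lemma~\ref{lem:strict}. The first event in \eqref{eq:strict} is defined by a closed set and the second by an open set. By the portmanteau theorem, both inequalities persist under small changes, in the weak topology, of the laws of $p$ and $\E_\zeta p$.

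Fix $\mu\in\cM$, with variance $\sigma^2$. Replace each Gaussian coordinate of $\eta$ by a standardized sum of many independent variables with law $\mu$. By the central limit theorem, we may thus assume that all coordinates of $\eta$ have laws in $\cM$. Write
\[
p=\sum_{|\beta|\le d}p_\beta(\eta)H_\beta(\zeta),\qquad\deg p_\beta\le d-|\beta|,\qquad p_0=\E_\zeta p .
\]
After a further small perturbation, each $\sigma^{-|\beta|}p_\beta$ has rational coefficients. The tuple $p$ is now fixed, and it does not depend on the formula.

Let $k$ be a large even constant. Given a formula with $s$ literal occurrences, put $I=[2s]^k$. The vector $\xi$ consists of $\eta$ and of one variable with law $\mu$ for each pair $(i,a)\in[\dim\zeta]\times I$. Let $y_{i,a}$ be that variable, standardized. For $|\beta|=j\ge1$, let $(i_1,\ldots,i_j)$ list each index $i$ exactly $\beta_i$ times. For $T\in\re^{I^j}$, define
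\[
\Gamma_\beta(T)=s^{-kj/2}\sum T_{a_1,\ldots,a_j}\,y_{i_1,a_1}\cdots y_{i_j,a_j},
\]
where the sum is over those $(a_1,\ldots,a_j)$ for which the pairs $(i_1,a_1),\ldots,(i_j,a_j)$ are distinct. The instance has decision $x=(T_1,\ldots,T_d)$ and
\[
X=Z_k\times Z_{2k}\times\cdots\times Z_{dk},\qquad h(x,\xi)=p_0(\eta)+\sum_{\beta\ne0}p_\beta(\eta)\,\Gamma_\beta(T_{|\beta|}).
\]
It has the form \eqref{eq:pert}, has rational data, and can be written down in polynomial time.

Suppose the formula is $\theta$-unsatisfiable. Distinct multilinear monomials in the $y_{i,a}$ are orthonormal, and each occurs at most $j!$ times in $\Gamma_\beta$. By Lemma~\ref{lem:Z}(ii),
\[
\|\Gamma_\beta(T_j)\|^2\le j!\,s^{-kj}|T_j|^2\le d!\,(1-\theta/7)^k .
\]
Since $\Gamma_\beta(T_j)$ is independent of $\eta$, the norm $\|h(x,\cdot)-p_0\|$ tends to zero as $k\to\infty$, uniformly in $x\in X$ and in the formula. So for large $k$, \eqref{eq:strict} gives $V(x)>\epsilon'$ for all $x\in X$.

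Suppose the formula is satisfiable. Take $T_j=z^{\otimes kj}$ from Lemma~\ref{lem:Z}(i). This is the indicator of $I_0^j$, where $I_0\subseteq I$ is the support of $z^{\otimes k}$ and has $s^k$ elements. Let $S_{i,j}$ and $P_{i,j}$ be the $j$th elementary symmetric polynomial and the $j$th power sum of the numbers $s^{-k/2}y_{i,a}$, $a\in I_0$. Then
\[
\Gamma_\beta(T_{|\beta|})=\prod_i\beta_i!\,S_{i,\beta_i}.
\]
As $s^k\to\infty$, the vector $(P_{i,1})_i$ converges in law to $\zeta$. By the law of large numbers, $P_{i,2}\to1$ and $P_{i,j}\to0$ for $j\ge3$, in probability. In formal power series,
\[
\sum_jS_{i,j}w^j=\exp\Big(\sum_{j\ge1}\frac{(-1)^{j-1}}jP_{i,j}w^j\Big),\qquad
\sum_j\frac{H_j(\zeta_i)}{j!}w^j=\exp\Big(\zeta_iw-\frac{w^2}2\Big).
\]
So the variables $j!\,S_{i,j}$, $j\le d$, converge jointly in law to $H_j(\zeta_i)$. The law of $h(x,\xi)$ depends only on $s^k$, and it converges to the law of $p$. Since $s\ge3$, one large $k$ gives $V(x)\le\epsilon$ for all satisfiable formulas.
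\end{proof}

\section{Size of the threshold}\label{sc:size}

Let $\gamma(s)=\pr\{|\zeta_1|<s\}$ for a standard Gaussian variable $\zeta_1$ and $s\ge0$.

\begin{theorem}\label{thm:size}
The following hold for all $d,m,\cM$ and $\epsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item $\Psi(\epsilon)\le\epsilon/\epsilon_d$, and $\Psi(\epsilon)=1$ if $\epsilon>\epsilon_d$.
\item Let $z_d$ be the largest zero of $H_{\lceil d/2\rceil}$. Then
\[
\tfrac14e^{-2d}\le\epsilon_d\le\pr\{\zeta_1\ge z_d\}=e^{-d+o(d)} .
\]
\item If $d\ge2$, then $\Psi(\epsilon)\ge\gamma\big((\pi/2)^{\lfloor d/2\rfloor/2}\gamma^{-1}(\epsilon)\big)>\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the examples below we give one row. The other rows are the constant $1$.

(i) Fix a value of $\eta$ at which $\E_\zeta p_l<0$ for some $l$. By \eqref{eq:crit}, we have $p_l\le\E_\zeta p_l<0$ with conditional probability at least $\epsilon_d$. So $V(p)\ge\epsilon_dV(\E_\zeta p)$, which is the upper bound. If $\epsilon>\epsilon_d$, take $u\in\re[\zeta]_d$ with $\pr\{u\le\E u\}<\epsilon$. For small $s>0$, the polynomial $p=u-\E u-s$ has $V(p)\le\epsilon$ and $\E_\zeta p=-s$. Hence $\Psi(\epsilon)=1$.

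(ii) The lower bound is standard; see \cite[Section~9.5]{OD}. Hypercontractivity gives $\|u\|_{L^s}\le(s-1)^{d/2}\|u\|$ for $s>2$. By H\"older's inequality and the limit $s\downarrow2$, it follows that $\|u\|\le e^d\,\E|u|$. If $u\ne0$ has mean zero, then
\[
\tfrac12e^{-d}\|u\|\le\tfrac12\E|u|=\E\max(-u,0)\le\|u\|\,\pr\{u<0\}^{1/2}.
\]
For the upper bound, let $k=\lceil d/2\rceil$ and $u=H_k(\zeta_1)^2/(z_d-\zeta_1)$. This is a polynomial of degree $2k-1\le d$. It is $H_k$ times a polynomial of lower degree, so $\E u=0$. Also $\pr\{u\le0\}=\pr\{\zeta_1\ge z_d\}$. Finally, $z_d=(2+o(1))\sqrt k$ by \cite[Section~6.32]{Sze}.

(iii) Let $k=\lfloor d/2\rfloor$ and $s=(\pi/2)^{k/2}\gamma^{-1}(\epsilon)$. With $\eta_1$ standard Gaussian, put
\[
p=\eta_1^2-s^2\zeta_1^2\cdots\zeta_k^2 .
\]
Then $V(\E_\zeta p)=\gamma(s)$. Since $\gamma$ is concave and $\E|\zeta_i|=\sqrt{2/\pi}$,
\[
V(p)=\E\gamma(s|\zeta_1\cdots\zeta_k|)\le\gamma\big(s(2/\pi)^{k/2}\big)=\epsilon .\qedhere
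\]
\end{proof}

Theorem~\ref{thm:alg} involves $\Psi(\epsilon+\alpha)$, whereas Theorem~\ref{thm:hard} involves $\Psi(\epsilon)$. The next lemma closes this gap.

\begin{lemma}\label{lem:cont}
If $0<\epsilon<\epsilon_d$, then $\Psi(\epsilon+\alpha)\to\Psi(\epsilon)$ as $\alpha\downarrow0$.
\end{lemma}
\begin{proof}
Let $\alpha\le(\epsilon_d-\epsilon)/3$, and let $p$ satisfy $V(p)\le\epsilon+\alpha$. Replace zero rows by $1$ and rescale the others, so that $\|p_l\|=1$ for all $l$. This changes neither $V(p)$ nor $V(\E_\zeta p)$. Put $t=\alpha^{1/5}$.

We claim that $V(p+t)\le\epsilon$ when $\alpha$ is small, uniformly in $p$. Suppose not, and let $F=\min_lp_l$. Since $\epsilon_d\le1/2$,
\[
\pr\{F<-t\}>\epsilon,\qquad\pr\{F\ge0\}\ge1/2,\qquad\pr\{-t\le F<0\}\le\alpha .
\]
The truncation $F_t=\min(\max(F,-t),0)$ therefore has variance at least $t^2\epsilon/2$. Almost everywhere, its gradient is bounded by $|\nabla p|$ and vanishes outside $\{-t<F<0\}$. By \eqref{eq:poin}, the Cauchy--Schwarz inequality, \eqref{eq:mom} and \eqref{eq:grad},
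\[
\alpha^{2/5}\epsilon/2\le C\alpha^{1/2}(\E|\nabla p|^4)^{1/2}\le Cm\,\alpha^{1/2}.
\]
This fails for small $\alpha$, which proves the claim.

Next, for any $s>0$, \eqref{eq:crit} and \eqref{eq:CW} give
\begin{align*}
\epsilon_d\le\pr\{p_l\le\E_\zeta p_l\}&\le\pr\{p_l<0\}+\pr\{|p_l|\le s\}+\pr\{\E_\zeta p_l>s\}\\
&\le\epsilon+\alpha+Cs^{1/d}+\|\E_\zeta p_l\|^2/s^2 .
\end{align*}
Choose $s$ with $Cs^{1/d}=(\epsilon_d-\epsilon)/3$. Then $\|\E_\zeta p_l\|\ge b$ for some $b>0$ independent of $p$ and $\alpha$. By the claim and \eqref{eq:CW},
\[
V(\E_\zeta p)\le V(\E_\zeta p+t)+\sum_l\pr\{|\E_\zeta p_l|\le t\}\le\Psi(\epsilon)+Cm(t/b)^{1/d}.
\]
Take the supremum over $p$ and let $\alpha\downarrow0$. Since $\Psi$ is nondecreasing, the lemma follows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $d,m,\cM$ and $0<\epsilon\le\epsilon'<1$ with $\epsilon\ne\epsilon_d$.
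\begin{enumerate}[label=(\roman*)]
\item If $\epsilon'>\Psi(\epsilon)$, a deterministic algorithm computes an $(\epsilon,\epsilon')$-solution with tolerance $2^{-B}$ for every feasible instance of \eqref{eq:cco}--\eqref{eq:pert}, in time polynomial in $L$ and $B$.
\item If $\epsilon'<\Psi(\epsilon)$, no such algorithm exists unless $\mathrm P=\mathrm{NP}$, even for $f=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Here $\Psi(\epsilon)<1$, so $\epsilon<\epsilon_d$. By Lemma~\ref{lem:cont}, there are rationals $\alpha>0$ and $\epsilon''$ with $\Psi(\epsilon+\alpha)+\alpha\le\epsilon''\le\epsilon'$. Call a number $s$ \emph{successful} if Algorithm~\ref{alg}, applied to $X\cap\{f\le s\}$, returns $\hat v\le\epsilon''$. By Theorem~\ref{thm:alg}, every $s>f^{\min}(\epsilon)$ is successful. Every successful $s$ yields a point with $f(\hat x)\le s$ and $V(\hat x)\le\epsilon'$. Bisect the interval $[\min_Xf,\ \max_Xf+1]$, keeping its right end successful and its left end at most $f^{\min}(\epsilon)$. Stop when its length is at most $2^{-B}$.

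(ii) Choose rationals $\epsilon_1,\epsilon_2$ with $\epsilon'<\epsilon_1<\epsilon_2<\Psi(\epsilon)$, and apply Theorem~\ref{thm:hard} to the pair $(\epsilon,\epsilon_2)$. Run the supposed algorithm for its allotted time. In the first case of that theorem, it returns $x\in X$ with $V(x)\le\epsilon'$. In the second case, any returned $x\in X$ has $V(x)>\epsilon_2$. It remains to estimate $V(x)$ at one given point. Replace the zero rows of $h(x,\cdot)$ by $1/m$ and rescale the others to norms in $[1/(2m),1/m]$, obtaining $\bar p$. Perform Step 2 of Algorithm~\ref{alg} with $J_0=\emptyset$. By Theorem~\ref{thm:red}, \eqref{eq:t} and \eqref{eq:phi}, the result satisfies $V(x)\le v\le V(x)+2\alpha$. For $2\alpha\le\epsilon_2-\epsilon_1$, comparing $v$ with $\epsilon_2$ separates the two cases in polynomial time.
\end{proof}

By Theorem~\ref{thm:size}(i), the supremum of $\Psi(\epsilon)/\epsilon$ is exactly $1/\epsilon_d$. So, if $\mathrm P\ne\mathrm{NP}$, this number is the infimum of the risk factors that are attainable in polynomial time at all risk levels. It does not depend on $m$ or $\cM$.

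\section{Examples}\label{sc:ex}

In these examples, $m=1$ and $\xi$ is standard Gaussian.

\begin{example}
Let $d=1$, so that $\epsilon_1=1/2$ in \eqref{eq:crit}. If $p=a+b^T\eta+c^T\zeta$ has risk at most $1/2$, then $a\ge0$, and removing $c^T\zeta$ does not increase the risk. Hence $\Psi(\epsilon)=\epsilon$ for $\epsilon\le1/2$ and $\Psi(\epsilon)=1$ for $\epsilon>1/2$. The threshold recovers the classical range of convexity \cite{Kat}.
\end{example}

\begin{example}
Let $d=2$. Theorem~\ref{thm:size}(iii) gives $\Psi(0.05)>0.0626$. So it is NP-hard to distinguish a polytope that contains a decision of risk at most $5\%$ from one in which every decision has risk above $6.26\%$. As $\epsilon\to0$, the factor in this lower bound tends to $\sqrt{\pi/2}$.
\end{example}

\begin{example}
Let $d=5$. Then $z_5=\sqrt3$, so $\epsilon_5<0.042$ and $\Psi(0.05)=1$. Given that a decision of risk at most $5\%$ exists, it is NP-hard even to find one of risk at most $99\%$.
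\end{example}

\begin{example}
Tuning the size of an ellipsoid gives no guarantee of the kind in Theorem~\ref{thm:main}(i). Minimize $-x$ over $X=[0,1]$ with $h(x,\xi)=\xi_1^2-x$. Every ellipsoid centered at the mean contains $0$, so its robust counterpart forces $x=0$. But $f^{\min}(\epsilon)<0$ for every $\epsilon>0$. For small tolerances, the robust solution is therefore not an $(\epsilon,\epsilon')$-solution for any $\epsilon'$.
\end{example}

\section{Conclusion and Discussions}\label{sc:con}

We have determined the risk that a polynomial time method can guarantee for CCO with polynomial perturbation, without paying more than the optimal cost. For individual and joint constraints with independent log-concave variables, it is the value $\Psi(\epsilon)$ in \eqref{eq:Psi}. A branching algorithm comes arbitrarily close to this value, and going below it is NP-hard. The result concerns worst case complexity. The constants in Algorithm~\ref{alg} are very large, and we do not propose it as a numerical method.

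Several questions remain. We have no closed form for $\Psi$ when $d\ge2$, and the algorithmic side at the single level $\epsilon=\epsilon_d$ is not settled. Is $\epsilon_d=e^{-d+o(d)}$? What is the threshold when $m$ is part of the input, or when $\xi$ is a general log-concave vector? Can a semidefinite hierarchy of moderate order attain $\Psi$?

\end{document}
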